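\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ZK}{\mathbb{Z}_K}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{Definition}{\textbf{Definition}}

\begin{document}
\title{Distributed Attribute-based Private Access Control\\ with Colluding Authorities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed attribute-based private access control (DAPAC), a user has $N$ attributes, each with $K$ possible values, and retrieves the message indexed by them in one round. Each of $N$ servers verifies one attribute and computes its answer only from the messages that match it. If the servers do not collude, the rate $\frac{1}{2K}$ is known to be achievable. We ask what rate is possible when any $T<N$ servers may pool their queries and must still learn nothing beyond the attributes they verify. All parties are assumed to follow the protocol.

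We show that, for fixed $N$ and $T$ and growing $K$, the best rate of a linear scheme is $\Theta(K^{-T})$. For $T=2$, we prove that the capacity is $\Theta(K^{-2})$ without assuming linearity. The factor $K^T$ can be avoided when the alphabet is small and the attributes are many. Using intersecting families, we achieve the rate $\frac{1}{40T}$ for $K=2$ and $N\geq 4T^2$. Thus, given enough binary attributes, a download linear in $T$ suffices.
\end{abstract}

\section{Introduction}
Access to a stored record is often granted according to the attributes of the person who asks for it. A single authority that checks all the attributes obtains a complete profile of that person. It is therefore desirable to divide the checks among several authorities. For example, a bank may verify an applicant's income, a hospital her diagnosis, and a registry her place of residence.

This division is useful only to the extent that the authorities stay separate. If the bank and the hospital compare their logs, they inevitably learn both the income and the diagnosis. They should not also learn the place of residence, which was shown to neither of them.

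The information theoretic formulation of this setting is distributed attribute-based private access control (DAPAC), introduced by Jafarpisheh, Mirmohseni, and Maddah-Ali~\cite{dapac}. It assumes that the servers (authorities) do not collude, and the scheme of~\cite{dapac} relies on this assumption. In that scheme, every two servers receive a pair of coefficient vectors that differ exactly at the position of the desired message. Hence, any two colluding servers recover \emph{all} $N$ attributes. In this paper, we ask how much download is needed to prevent this.

\textbf{\textit{Related Works}:} The rate $\frac{1}{2K}$ is achieved in~\cite{dapac}, where $K$ is the number of values of an attribute. Meel and Ulukus~\cite{het1,het2} add a central server that verifies the non-sensitive attributes and reveals them to the other servers, and they achieve the rate $\frac{1}{K+1}$. Their servers are also non-colluding. We know of no earlier result on DAPAC with collusion in the model of~\cite{dapac}.

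Collusion is well studied in private information retrieval (PIR). The two closest settings are the following.

(i) With replicated storage and $T$ colluding servers, the rate $1-\frac{T}{N}$ is achievable for any number of messages~\cite{tpir}, even if the other messages must be kept secret from the user~\cite{tspir}. These schemes do not apply to DAPAC, in which a server may use only the messages matching the attribute it has verified.

(ii) With graph-based storage~\cite{rty}, each message is held by a fixed subset of the servers. Jia and Jafar~\cite{jj} achieve the rate $\frac{\rho-T}{N}$ if every message is held by at least $\rho>T$ servers, and show that the asymptotic capacity is zero if some message set is held by at most $T$ servers. In DAPAC, some messages are accessible at only one server. However, the access pattern moves with the demand, and the desired message is accessible at all servers. So neither result determines the rate of DAPAC.

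\textbf{\textit{Our Contribution}:} We show that collusion is much more expensive in DAPAC than in replicated PIR. For fixed $N>T$ and growing $K$, the optimal download of a linear scheme is of order $K^T$ per message symbol. For $T=2$, we prove the same order for arbitrary schemes. For $T\geq 3$, our matching converse covers linear schemes only. We also show that a download of $40T$ per message symbol suffices when $K=2$ and $N\geq 4T^2$.

Our achievable algorithm covers the attribute vectors by the translates of a family in which every two vectors agree in more than $T$ positions. If a translate contains the user's vector, each of its messages is accessible at more than $T$ servers, and the coding idea of~\cite{rty,jj} can be applied within it. The covering is analogous to fractional clique covering in index coding~\cite{bkl}, and the families come from extremal set theory~\cite{kleitman,ak,ft}.

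The linear converse repeatedly replaces the answers of coalitions of size $j$ by answers of coalitions of size $j+1$ that are shorter by a factor of order $K$. The converse for arbitrary schemes fixes the queries of two servers and completes them to many different retrievals at once, in the spirit of the copying argument of Zhang and Yeung~\cite{zy}.

Section~\ref{sec:model} gives the model and Section~\ref{sec:main} states the results. The algorithm is described in Section~\ref{sec:alg}, and the proofs are collected in Section~\ref{sec:proofs}.

\section{System Model}
\label{sec:model}
We use the model of~\cite{dapac} with a stronger privacy constraint. Let $N\geq2$, $K\geq 2$, and $1\leq T\leq N-1$. We identify the alphabet of every attribute with $\ZK$. For $S\subseteq[N]$, the subscript $S$ denotes restriction to the coordinates, or servers, in $S$.

There is one message $W^{\bu}$ for each $\bu\in\ZK^N$, and $\mathcal{W}$ denotes the set of all messages. The messages are independent and uniform on $\Fq^L$, where $q$ and $L$ are chosen with the scheme. Information is measured in $q$-ary units. The servers share common randomness $\mathcal{C}$, and the user has private randomness $\mathcal{P}$. The variables $\mathcal{W}$, $\mathcal{C}$, and $\mathcal{P}$ are independent and take finitely many values.

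A user with attribute vector $\bv\in\ZK^N$ proves $v_n$ to Server~$n$ and sends it a query $Q_n^{\bv}$, which is a function of $(\bv,\mathcal{P})$. The server replies using only the messages that match the verified attribute:
\begin{align}
\label{eq:local}
A_n^{\bv}=f_n\big(v_n,\,Q_n^{\bv},\,(W^{\bu})_{\bu:\,u_n=v_n},\,\mathcal{C}\big).
\end{align}
We say that Server~$n$ \emph{sees} $\bu$ if $u_n=v_n$. The superscript $\bv$ is omitted when it is clear.

\textbf{Access control}: For every $\bv$, we require
\begin{align}
[\text{Correctness}]\quad & H(W^{\bv}\mid A_{[N]}^{\bv},\mathcal{P})=0,\label{eq:correct}\\
[\text{Data Secrecy}]\quad & I(\mathcal{W}\setminus W^{\bv};A_{[N]}^{\bv},\mathcal{P}\mid W^{\bv})=0.\label{eq:secrecy}
\end{align}
As in~\cite{het1,het2}, these constraints concern a user who sends the prescribed queries.

\textbf{Privacy}: For every $S\subseteq[N]$ with $|S|\leq T$, we require
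\begin{align}
\label{eq:privacy}
[T\text{-Privacy}]\quad \text{the distribution of $Q_S^{\bv}$ depends on $\bv$ only through $\bv_S$.}
\end{align}
The queries are independent of $(\mathcal{W},\mathcal{C})$. So \eqref{eq:privacy} says that the servers in $S$ learn nothing about $\bv$ beyond $\bv_S$. The case $T=1$ is the constraint of~\cite{dapac}.

The download cost and the rate are
\begin{align}
D:=\sum_{n=1}^N d_n,\qquad d_n:=K^{-N}\sum_{\bv}H(A_n^{\bv}),\qquad R:=\frac{L}{D}.
\end{align}
Correctness implies $R\leq 1$. Our schemes download the same number of symbols for every $\bv$, so all the results also hold for the worst-case download.

\begin{Definition}
The capacity $C(N,K,T)$ is the supremum of the rates of the schemes satisfying \eqref{eq:local}--\eqref{eq:privacy}. A scheme is \emph{linear} if, for all fixed values of $v_n$, $Q_n$, and $\mathcal{C}$, the answer $A_n$ is an $\Fq$-affine function of the messages. The supremum over linear schemes is denoted by $C_{\mathsf{lin}}(N,K,T)$.
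\end{Definition}

Linearity does not restrict the field, the message length, the generation of the queries, or the decoder. The schemes of~\cite{dapac,het1,het2} are linear in this sense.

\section{Main Results}
\label{sec:main}
The first theorem gives achievable rates, and the other two give upper bounds. A nonempty family $\mathcal{F}\subseteq\ZK^M$ is called \emph{$t$-intersecting} if every two of its members agree in at least $t$ coordinates.

\begin{Theorem}
\label{thm:ach}
Let $T<t\leq M\leq N$, and let $\mathcal{F}\subseteq\ZK^M$ be $t$-intersecting. Let $c_n$ be the number of values taken by coordinate $n$ on $\mathcal{F}$. Then
\begin{align}
\label{eq:rate}
C_{\mathsf{lin}}(N,K,T)\geq\frac{(t-T)\,|\mathcal{F}|}{K^{M-1}\sum_{n=1}^M c_n}\geq\frac{t-T}{M}\cdot\frac{|\mathcal{F}|}{K^M}.
\end{align}
In particular, linear schemes achieve the following rates:
\begin{align}
&\frac{1}{(T+1)K^T} &&\text{for all $K\geq2$ and $N\geq T+1$},\label{eq:a}\\
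&\frac{1}{40T} &&\text{for $K=2$ and $N\geq 4T^2$},\label{eq:b}\\
&\frac{1}{12(T+1)^2(K-1)^{T+1}} &&\text{for $K\geq3$ and $N\geq 3(T+1)$}.\label{eq:c}
\end{align}
\end{Theorem}
\begin{IEEEproof}
The scheme is given in Section~\ref{sec:alg} and analyzed in Subsection~\ref{sec:p1}.
\end{IEEEproof}

\begin{Remark}
For $T=1$, \eqref{eq:a} is the rate $\frac{1}{2K}$ of~\cite{dapac}. For fixed $K$, large $T$, and enough attributes, \eqref{eq:b} and \eqref{eq:c} are exponentially better than \eqref{eq:a}. For example, when $(N,K,T)=(400,2,10)$, the download per message symbol falls from $11264$ to at most $400$.
\end{Remark}

The next theorem, proved in Subsection~\ref{sec:p2}, shows that the exponent in \eqref{eq:a} is optimal for linear schemes over large alphabets.

\begin{Theorem}
\label{thm:lin}
For all $K\geq2$ and $1\leq T<N$,
\begin{align}
C_{\mathsf{lin}}(N,K,T)\leq\left(\frac{N2^{N-1}}{K}\right)^{T}.
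\end{align}
Hence, for fixed $N$ and $T$, we have $C_{\mathsf{lin}}(N,K,T)=\Theta(K^{-T})$ as $K\to\infty$.
\end{Theorem}

For two colluding servers, linearity is not needed. The proof is in Subsection~\ref{sec:p3}.

\begin{Theorem}
\label{thm:gen}
For all $K\geq 2$ and $2\leq T<N$,
\begin{align}
C(N,K,T)\leq\frac{4^{N+1}N^3}{K^2}.
\end{align}
Hence, for fixed $N\geq3$, we have $C(N,K,2)=\Theta(K^{-2})$ as $K\to\infty$.
\end{Theorem}

\begin{Remark}
Neither converse uses data secrecy. The cost comes from combining collusion with the restriction \eqref{eq:local}. Without that restriction, the scheme of~\cite{tspir} would give the rate $1-\frac{T}{N}$ for every $K$.
\end{Remark}

\begin{Remark}
The results extend to arbitrary collusion patterns. Suppose that \eqref{eq:privacy} is required for a collection of coalitions that is closed under taking subsets, contains all singletons, and does not contain $[N]$. Let $\tau$ be the smallest size of a set outside the collection. The scheme for \eqref{eq:a}, run on such a set with $T=\tau-1$, is private because every coalition misses one of its active servers. Conversely, every private scheme is $(\tau-1)$-private. So, for fixed $N$, the best linear rate is $\Theta(K^{1-\tau})$.
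\end{Remark}

\begin{Remark}
Three questions remain open. For $T\geq3$ and fixed $N$, we place the unrestricted capacity only between $\Omega(K^{-T})$ and $O(K^{-2})$. The constants in the upper and lower bounds do not match, and the upper bounds are informative only when $K$ is exponentially large in $N$. Finally, we have no converse matching \eqref{eq:b} or \eqref{eq:c}.
\end{Remark}

\section{Achievable algorithm}
\label{sec:alg}
We begin with a small example, in which data secrecy is ignored, and then give the complete scheme.

\textit{\textbf{Motivating Example:}}
Let $(N,K,T)=(4,2,2)$ and $\bv=0000$. Only Servers $1$, $2$, and $3$ are queried. Divide the messages into eight classes $\{W^{\bs0},W^{\bs1}\}$, $\bs\in\{0,1\}^3$. Server~$n$ sees the four classes with $s_n=0$ and returns one linear combination from each.

For the class $\bs=000$, the user draws the three coefficient vectors uniformly subject to $\bg_1+\bg_2+\bg_3=(1,0)$. The three corresponding answers then sum to $W^{0000}$. For the other classes, the coefficients are independent and uniform. Any two servers observe only independent uniform coefficients, and the rate is $\frac{1}{12}$.

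The only property of the classes used here is that every message in the user's class is seen by at least three servers. These need not be the same three servers for different messages. Hence, any intersecting family can serve as a class, and denser families need fewer classes.

For the general scheme, fix $t$, $M$, and $\mathcal{F}$ as in Theorem~\ref{thm:ach}. Servers $M+1,\ldots,N$ receive empty queries and send nothing. Let $\ell=t-T$ and $q\geq M$. Let $\mathbf{B}$ be an $\ell\times M$ Vandermonde matrix over $\Fq$ with distinct evaluation points. Any $\ell$ of its columns $\mathbf{b}_1,\ldots,\mathbf{b}_M$ are linearly independent.

\begin{Definition}
For $\bs\in\ZK^M$, the \emph{class} $\bs$ is the set
\begin{align}
\mathcal{F}_{\bs}:=\{\bu\in\ZK^N:\ \bu_{[M]}-\bs\in\mathcal{F}\}.
\end{align}
It is \emph{useful} if $\bv\in\mathcal{F}_{\bs}$. It is \emph{active at Server~$n$} if that server sees at least one of its members.
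\end{Definition}

A useful class is active at every server. Whether a class is active at Server~$n$ depends only on $v_n$. The scheme consists of Algorithms~\ref{alg:init}, \ref{alg:user}, and~\ref{alg:server}. The servers do not know which classes are useful, so each class is given a key $\kappa_{\bs}$. The queries make this key cancel in the useful classes and act as a one-time pad in the others.

\begin{algorithm}[tb]
\caption{Initializing Algorithm}
\label{alg:init}
\begin{algorithmic}[1]
\STATE Set $L=\ell|\mathcal{F}|$. Split each $W^{\bu}$ into chunks $w^{\bu}_{\bs}\in\Fq^{\ell}$, one for each of the $|\mathcal{F}|$ classes containing $\bu$.
\STATE For each class $\bs$, draw a uniform key $\kappa_{\bs}\in\Fq^{\ell}$ and a uniform mask $\rho_{\bs}\in\ker\mathbf{B}\subseteq\Fq^M$. These are all independent and together form $\mathcal{C}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[tb]
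\caption{User Side Algorithm (each $\bg$ is a row vector of length $\ell$, and the draws are independent)}
\label{alg:user}
\begin{algorithmic}[1]
\FOR{each class $\bs$}
\FOR{each $\bu\in\mathcal{F}_{\bs}$}
\STATE Let $J=\{n\in[M]:u_n=v_n\}$.
\IF{$\bs$ is useful}
\STATE Draw $(\bg_{n,\bs,\bu})_{n\in J}$ uniformly subject to $\sum_{n\in J}\mathbf{b}_n\bg_{n,\bs,\bu}=\mathbf{I}_\ell$ if $\bu=\bv$, and subject to this sum being $\mathbf{0}$ if $\bu\neq\bv$.
\ELSE
\STATE Draw $(\bg_{n,\bs,\bu})_{n\in J}$ uniformly.
\ENDIF
\ENDFOR
\STATE Draw $(\bg_{n,\bs,*})_{n\in[M]}$ uniformly subject to $\sum_{n\in[M]}\mathbf{b}_n\bg_{n,\bs,*}=\mathbf{0}$ if $\bs$ is useful, and subject to this sum being $\mathbf{I}_\ell$ otherwise.
\ENDFOR
\STATE Send to each Server~$n\in[M]$ its vectors $\bg_{n,\bs,\cdot}$ for the classes $\bs$ active at it.
\STATE For each useful $\bs$, decode $w^{\bv}_{\bs}$ from the answers as $\sum_{n\in[M]}\mathbf{b}_n a_{n,\bs}$.
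\end{algorithmic}
\end{algorithm}

\begin{algorithm}[tb]
\caption{Server Side Algorithm, at Server~$n\in[M]$}
\label{alg:server}
\begin{algorithmic}[1]
\STATE Verify $v_n$.
\FOR{each class $\bs$ active at Server~$n$}
\STATE Return the symbol $a_{n,\bs}=\sum_{\bu\in\mathcal{F}_{\bs}:\,u_n=v_n}\bg_{n,\bs,\bu}\,w^{\bu}_{\bs}+\bg_{n,\bs,*}\,\kappa_{\bs}+\rho_{\bs}(n)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Proofs}
\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:ach}}
\label{sec:p1}
The scheme is linear and satisfies \eqref{eq:local}. If $\bs$ is useful and $\bu\in\mathcal{F}_{\bs}$, then $\bu$ and $\bv$ agree in at least $t$ of the first $M$ coordinates. So every constraint in Algorithm~\ref{alg:user} involves at least $t=\ell+T$ columns of $\mathbf{B}$. In particular, every constraint has a solution.

Class $\bs$ is active at Server~$n\in[M]$ exactly when $v_n-s_n$ is one of the $c_n$ values of coordinate $n$ on $\mathcal{F}$. The server therefore returns $c_nK^{M-1}$ symbols. Since $L=(t-T)|\mathcal{F}|$, this gives the rate \eqref{eq:rate}. We now check the constraints.

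1) \textbf{Access Control:} Define $a_{n,\bs}$ by the formula in Algorithm~\ref{alg:server} for all $n\in[M]$, whether or not it is sent. Let $\mathbf{a}_{\bs}=(a_{n,\bs})_{n\in[M]}$. Since $\mathbf{B}\rho_{\bs}=\mathbf{0}$, the constraints on the coefficients give
\begin{align}
\label{eq:syndrome}
\mathbf{B}\mathbf{a}_{\bs}=
\begin{cases}
w^{\bv}_{\bs}, & \text{if $\bs$ is useful},\\
\kappa_{\bs}+\text{a function of $(\mathcal{W},\mathcal{P})$}, & \text{otherwise}.
\end{cases}
\end{align}

\textbf{Correctness:} The user receives all of $\mathbf{a}_{\bs}$ for each useful $\bs$, and so obtains every chunk of $W^{\bv}$.

\textbf{Data Secrecy:} Fix $\mathcal{W}$ and $\mathcal{P}$. The vectors $\mathbf{a}_{\bs}$ are then independent. If $\bs$ is useful, $\mathbf{a}_{\bs}$ is uniform on the coset $\{\mathbf{a}:\mathbf{B}\mathbf{a}=w^{\bv}_{\bs}\}$. Otherwise, it is uniform on $\Fq^M$, because the key makes the coset uniform. Their joint distribution thus depends on $\mathcal{W}$ only through $W^{\bv}$. The answers are a subset of their entries, so \eqref{eq:secrecy} holds.

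2) \textbf{Privacy:} Let $|S|\leq T$. The set of labels $(n,\bs,\cdot)$ of the vectors sent to $S$ depends only on $\bv_S$. Consider a constrained draw, and prescribe arbitrary values for the vectors with $n\in S$. At least $\ell$ other vectors remain, and their columns $\mathbf{b}_n$ span $\Fq^\ell$. Hence, the number of completions satisfying the constraint does not depend on the prescribed values. The vectors received by $S$ are therefore independent and uniform, which proves \eqref{eq:privacy}.

3) \textbf{Choice of the family:} Let $M=t+2r$, and let $\mathcal{F}$ consist of the vectors with at most $r$ nonzero entries. Two such vectors share at least $t$ zeros, so $\mathcal{F}$ is $t$-intersecting. These are the families that appear in the diametric theorems of~\cite{kleitman,ak,ft}. We need only estimate their sizes.

For \eqref{eq:a}, take $t=T+1$ and $r=0$. Then $|\mathcal{F}|=1$ and every $c_n=1$.

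For \eqref{eq:b}, take $t=2T$ and $r=2T^2-T$, so that $M=4T^2$ and $r=\frac{M}{2}-T$. There are $2T-1$ weights strictly between $r$ and $M-r$. Each accounts for a fraction at most $\sqrt{2/(\pi M)}$ of the binary vectors. By symmetry,
\begin{align}
\frac{|\mathcal{F}|}{2^M}\geq\frac12\left(1-\frac{2T-1}{T\sqrt{2\pi}}\right)>\frac12\left(1-\sqrt{\frac{2}{\pi}}\right)>\frac1{10}.
\end{align}
So the rate is at least $\frac{T}{4T^2}\cdot\frac{1}{10}=\frac{1}{40T}$.

For \eqref{eq:c}, take $t=T+1$ and $r=\lfloor t/(K-2)\rfloor$. Then $M\leq3t$ and $Kr\leq M+1<K(r+1)$. Thus $r$ is a mode of the binomial distribution with parameters $(M,\frac1K)$, and it has probability at least $\frac{1}{M+1}$. Since $M-r=t+r$,
\begin{align}
\frac{|\mathcal{F}|}{K^M}\geq\binom{M}{r}\frac{(K-1)^r}{K^M}
=\frac{1}{(K-1)^{t}}\binom{M}{r}\frac{(K-1)^{M-r}}{K^M}\geq\frac{1}{(M+1)(K-1)^{t}}.
\end{align}
Using $M(M+1)\leq12t^2$ in \eqref{eq:rate} completes the proof.

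\subsection{Proof of Theorem \ref{thm:lin}}
\label{sec:p2}
Both converses use the following lemma. A \emph{polymatroid} is a monotone submodular set function $h$ with $h(\emptyset)=0$. We write $h(X|X')=h(X\cup X')-h(X')$, which is non-increasing in $X'$.

\begin{Lemma}
\label{lem:corner}
Let $h$ be a polymatroid on a finite product $\Omega=\prod_{i\in\mathcal{I}}\Omega_i$, and let $0\leq y<\min_i|\Omega_i|$. Independently for each $i$, choose a uniform $y$-subset $Y_i\subset\Omega_i$ and a uniform element $\zeta_i\in\Omega_i\setminus Y_i$. For $J\subseteq\mathcal{I}$, let
\[
X(J)=\{\bu\in\Omega:\ u_i=\zeta_i\text{ for }i\in J,\ \ u_i\in Y_i\text{ for }i\notin J\}.
\]
Then
\begin{align}
\E\,h\Big(X(J)\,\Big|\bigcup_{J'\subsetneq J}X(J')\Big)\leq\frac{h(\Omega)}{(y+1)^{|J|}}.
\end{align}
\end{Lemma}
\begin{IEEEproof}
Condition on $Y_i$ for $i\notin J$ and on the sets $Y_i\cup\{\zeta_i\}$ for $i\in J$. This fixes the box $\bigcup_{J'\subseteq J}X(J')$. Divide the box into $(y+1)^{|J|}$ parts according to the value of $\bu_J$. The set $X(J)$ is a uniformly chosen part, and it is conditioned on the union of all the other parts. By submodularity and the chain rule, the sum of $h(\text{part}\,|\,\text{all other parts})$ over the parts is at most $h(\Omega)$.
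\end{IEEEproof}

Consider a linear $T$-private scheme. Let $k_0=K$ and $k_j=\lceil k_{j-1}/2\rceil$, so that $k_j\geq K/2^j$. Independently for each $i\in[N]$, choose a uniformly random chain
\[
\ZK=Z_i^0\supseteq Z_i^1\supseteq\cdots\supseteq Z_i^T\ni v_i,\qquad |Z_i^j|=k_j.
\]
Write $Z^j=\prod_iZ_i^j$. The vector $\bv$ is uniform on $\ZK^N$. Run the scheme for $\bv$, with $\mathcal{P}$ and $\mathcal{C}$ independent of the chains.

For $j=1,\ldots,T+1$, we construct linear maps $G_S$, one for each $S\subseteq[N]$ with $|S|=j$. They act on arrays $x=(x_{\bu})_{\bu\in Z^{j-1}}$ with entries in $\Fq^L$, and have the following properties.

(P1) $G_S(x)$ depends only on the entries $x_{\bu}$ with $\bu_S=\bv_S$.

(P2) The map $G_S$ is determined by $\Theta_S:=(\bv_S,Q_S,\mathcal{C},Z^0,\ldots,Z^{j-1})$.

(P3) If $G_S(x)=0$ for all $S$ of size $j$, then $x_{\bv}=0$.

Let $r_j=\E\sum_{|S|=j}\rank G_S$. We will show that
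\begin{align}
\label{eq:ranks}
r_1\leq D,\qquad r_{j+1}\leq\frac{N2^{N-1}}{K}\,r_j\quad(1\leq j\leq T).
\end{align}
Applying (P3) to arrays supported on $\bv$ gives $r_{T+1}\geq L$. So \eqref{eq:ranks} proves the theorem.

1) \textbf{The first level:} Let $G_{\{n\}}$ be the linear part of the answer of Server~$n$. Properties (P1) and (P2) follow from \eqref{eq:local}. If all these maps vanish at $x$, the databases $0$ and $x$ produce the same answers, so $x_{\bv}=0$ by correctness. An affine function of a uniform vector has entropy equal to its rank. Since conditioning reduces entropy, $r_1\leq D$.

2) \textbf{From level $j\leq T$ to level $j+1$:} Put $Y_i=Z_i^{j-1}\setminus Z_i^j$, and note that $v_i\notin Y_i$. Fix $S$ of size $j$ and write $\bar S=[N]\setminus S$. A \emph{word} on $J\subseteq\bar S$ is an element $\bz\in\prod_{i\in J}Z_i^j$. The empty word is allowed. The \emph{cell} of $\bz$ is
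\[
\{\bu:\ \bu_S=\bv_S,\ \ \bu_J=\bz,\ \ u_i\in Y_i\text{ for }i\in\bar S\setminus J\}.
\]
Let $V_S(\bz)$ be the image under $G_S$ of the arrays supported on this cell. Choose a subspace $E_S(\bz)$ such that
\begin{align}
\label{eq:complement}
V_S(\bz)=E_S(\bz)\oplus\Big(V_S(\bz)\cap\sum_{J'\subsetneq J}V_S(\bz_{J'})\Big).
\end{align}
By induction on $|J|$, we have $V_S(\bz)\subseteq\sum_{J'\subseteq J}E_S(\bz_{J'})$.

Let $\bu\in Z^j$ satisfy $\bu_S=\bv_S$. The cell of the word $\bu_{\bar S}$ is $\{\bu\}$. Hence, the restriction of $G_S$ to the entry $x_{\bu}$ can be written as a sum $\sum_{J\subseteq\bar S}G_{S,\bu}^J$ of linear maps $G_{S,\bu}^J:\Fq^L\to E_S(\bu_J)$. We make all these choices by a fixed rule that depends only on $\Theta_S$ and $(Z_i^j)_{i\in\bar S}$. For a word $\bz$ on $J$ and an array $x$ on $Z^j$, define
\[
F_{S,\bz}(x)=\sum_{\bu\in Z^j:\ \bu_S=\bv_S,\ \bu_J=\bz}G^J_{S,\bu}(x_{\bu})\ \in E_S(\bz).
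\]
Extending $x$ by zero to $Z^{j-1}$, we obtain
\begin{align}
\label{eq:decomp}
G_S(x)=\sum_{J\subseteq\bar S}\ \sum_{\bz\text{ on }J}F_{S,\bz}(x).
\end{align}

For $|S'|=j+1$, let $G_{S'}(x)$ be the list of all $F_{S'\setminus\{m\},\bz}(x)$, where $m\in S'$ and $\bz$ is a word that is defined at $m$ and has $z_m=v_m$. Properties (P1) and (P2) hold by construction.

To prove (P3), suppose that $G_{S'}(x)=0$ for all $S'$ of size $j+1$. Then, in \eqref{eq:decomp}, every word that agrees with $\bv$ in some coordinate contributes zero. The cell of any other word consists of points that agree with $\bv$ exactly on $S$. Since $E_S(\bz)\subseteq V_S(\bz)$, there is an array $x^S$ on $Z^{j-1}$, supported on such points, with $G_S(x^S)=-G_S(x)$.

By (P1), every other map of level $j$ vanishes at $x^S$. Thus all the maps of level $j$ vanish at $x+\sum_{|S|=j}x^S$. By (P3) at level $j$, this array is zero at $\bv$. Each $x^S$ is zero at $\bv$ because $S\neq[N]$. Therefore $x_{\bv}=0$.

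3) \textbf{The decrease in rank:} Fix $S$ of size $j\leq T$ and condition on $\Theta_S$, which fixes $G_S$. By $T$-privacy, the conditional distribution of $Q_S$ given $\bv$, $\mathcal{C}$, and the chains depends only on $\bv_S$. So, given $\Theta_S$, the pairs $(Z_i^j,v_i)$ for $i\in\bar S$ remain independent, with $Z_i^j$ a uniform $k_j$-subset of $Z_i^{j-1}$ and $v_i$ uniform in $Z_i^j$.

Let $m\in J\subseteq\bar S$. There are $k_j^{|J|-1}$ words on $J$ with $z_m=v_m$. A uniformly chosen one, $\zeta$, is uniform on $\prod_{i\in J}Z_i^j$ given the sets $Z_i^j$. The rank of $G_S$ restricted to a set of entries is a polymatroid on $\prod_{i\in\bar S}Z_i^{j-1}$. By \eqref{eq:complement}, $\dim E_S(\zeta)$ is the conditional rank in Lemma~\ref{lem:corner}, with $y+1=\lfloor k_{j-1}/2\rfloor+1\geq k_j$. Hence
\begin{align}
\E\Big[\sum_{\bz\text{ on }J:\ z_m=v_m}\dim E_S(\bz)\,\Big|\,\Theta_S\Big]\leq k_j^{|J|-1}\,\frac{\rank G_S}{k_j^{|J|}}=\frac{\rank G_S}{k_j}.
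\end{align}
The rank of $G_{S'}$ is at most the sum of the dimensions of the spaces in its list. For each $S$, there are $(N-j)2^{N-j-1}$ pairs $(m,J)$. Therefore
\begin{align}
r_{j+1}\leq\frac{(N-j)2^{N-j-1}}{k_j}\,r_j\leq\frac{N2^{N-1}}{K}\,r_j,
\end{align}
which establishes \eqref{eq:ranks} and Theorem~\ref{thm:lin}.

\subsection{Proof of Theorem \ref{thm:gen}}
\label{sec:p3}
Consider any $2$-private scheme with $N\geq3$. Since $R\leq1$, we may assume $K\geq2N$. Put $p=\lfloor K/(2N)\rfloor\geq K/(4N)$.

In this subsection, every entropy and mutual information is computed for \emph{fixed} attributes, queries, common randomness, and index sets, so that only the messages are random. The symbol $\E$ averages over the fixed quantities. Inside an information measure, a set of indices stands for the messages that it indexes. We write $I_U$ for mutual information conditioned on all the messages outside $U$. Because the messages are independent, for pairwise disjoint index sets $X,X',X''$ and any variable $A$,
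\begin{align}
\label{eq:more}
I(X;A\mid X')=I(X;A,X')\leq I(X;A,X',X'')=I(X;A\mid X',X'').
\end{align}

Let $h_n(X)$ be the entropy of $A_n$ given all the messages outside $X$. For disjoint $X$ and $X'$, we have $h_n(X|X')=I_{X\cup X'}(X;A_n)$. By \eqref{eq:more}, $h_n$ is a polymatroid on the indices seen by Server~$n$. It is determined by $(v_n,Q_n,\mathcal{C})$, and its value on the whole ground set has expectation at most $d_n$.

For $1\leq y\leq K-1$, define \emph{Experiment~$y$} as follows. Choose $\bv$ uniformly and run the scheme. Independently for each $i$, choose a uniform $y$-subset $Y_i$ of $\ZK\setminus\{v_i\}$. Define the cells and the set
\begin{align}
X_J=\{\bu:\ \bu_J=\bv_J,\ u_i\in Y_i\text{ for }i\notin J\},\qquad
U=U(\bv,Y)=\{\bv\}\cup\bigcup_{|J|\leq2}X_J.
\end{align}
Exactly the servers in $J$ see $X_J$. We abbreviate $X_{\{n\}}$ and $X_{\{n,m\}}$ as $X_n$ and $X_{nm}$, and put $X_{n\bar m}=\bigcup_{l\notin\{n,m\}}X_{nl}$. For $S\subseteq[N]$ and $n\neq m$, let
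\begin{align}
\phi_S(y)&=\E\,I_U(W^{\bv};A_S),\\
\gamma_{nm}(y)&=\E\,h_n(X_{nm}|X_n),\\
\sigma_{nm}(y)&=\E\,I_U(X_{nm};X_{n\bar m}\mid A_n,W^{\bv}).
\end{align}
Correctness gives $\phi_{[N]}(y)=L$. By \eqref{eq:more}, applied with nested sets $Y_i$, the function $\phi_S$ is non-increasing. We first bound the quantities that involve one server, and then add the servers one at a time.

\begin{Lemma}
\label{lem:single}
For $n\neq m$ and $1\leq y\leq K-2$,
\begin{align}
\gamma_{nm}(y)&\leq\frac{d_n}{y+1},\qquad \phi_{\{n\}}(y)\leq\frac{2^{N-1}d_n}{(y+1)^2},\label{eq:single}\\
\sigma_{nm}(y)&\leq\gamma_{nm}(y)-\gamma_{nm}(y+1)+\frac{(2^{N-2}-1)d_n}{(y+1)^2}.\label{eq:sigma}
\end{align}
\end{Lemma}
\begin{IEEEproof}
By privacy, the pairs $(v_i,Y_i)$, $i\neq n$, are jointly independent of $(v_n,Q_n,\mathcal{C})$. So Lemma~\ref{lem:corner} gives, for every $J\ni n$,
\begin{align}
\label{eq:cell}
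\E\,h_n\Big(X_J\,\Big|\bigcup_{J':\,n\in J'\subsetneq J}X_{J'}\Big)\leq\frac{d_n}{(y+1)^{|J|-1}}.
\end{align}
The case $J=\{n,m\}$ is the bound on $\gamma_{nm}$.

Next, $I_U(W^{\bv};A_n)=h_n(X_{[N]}\,|\,X_n\cup\bigcup_{l\neq n}X_{nl})$. This can only increase if $X_{[N]}$ is replaced by the union of all $X_J$ with $n\in J$ and $|J|\geq3$. Adding these cells in order of increasing $|J|$ and applying \eqref{eq:cell} to each gives the bound on $\phi_{\{n\}}$.

For \eqref{eq:sigma}, the independence of the messages gives
\begin{align}
\label{eq:sigmaid}
I_U(X_{nm};X_{n\bar m}\mid A_n,W^{\bv})=h_n(X_{nm}|X_n)-h_n(X_{nm}|X_n\cup X_{n\bar m}).
\end{align}
Let $P$ be the union of the cells $X_J$ with $n\in J$ and $m\notin J$. Let $P'$ be the union of those with $n,m\in J$. Then
\begin{align}
\label{eq:PP}
h_n(X_{nm}|X_n\cup X_{n\bar m})\geq h_n(X_{nm}|P)=h_n(P'|P)-h_n(P'|P\cup X_{nm}).
\end{align}
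The set $P'\setminus X_{nm}$ consists of $2^{N-2}-1$ cells with $|J|\geq3$. Adding them in order of increasing $|J|$ shows that the last term in \eqref{eq:PP} has expectation at most $(2^{N-2}-1)d_n/(y+1)^2$.

Finally, in both $P$ and $P'$, each coordinate $l\notin\{n,m\}$ ranges over $Y_l\cup\{v_l\}$, which is a uniform $(y+1)$-set. Add to $Y_m$ a uniform new element different from $v_m$. This enlarges $P$ and leaves $P'$ unchanged. The resulting triple $(h_n,P,P')$ has the distribution of $(h_n,X_n,X_{nm})$ in Experiment~$y+1$. Hence $\E\,h_n(P'|P)\geq\gamma_{nm}(y+1)$. Combining this with \eqref{eq:sigmaid} and \eqref{eq:PP} proves \eqref{eq:sigma}.
\end{IEEEproof}

The next lemma is the only place in this proof where privacy against pairs of servers is used.

\begin{Lemma}
\label{lem:step}
Let $a,b$ be distinct members of $S$, and let $1\leq y\leq K-p-1$. Then
\begin{align}
\label{eq:step}
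\phi_S(y+p-1)\leq\phi_{S\setminus\{a\}}(y)+\phi_{S\setminus\{b\}}(y)+\frac{D}{p(y+1)}+\sum_{m\in S\setminus\{a,b\}}\sigma_{ma}(y).
\end{align}
\end{Lemma}
\begin{IEEEproof}
Relabel the servers so that $a=1$ and $b=2$.

1) \textbf{Coupling $p$ retrievals:} Choose $v_1,v_2,Y_1,Y_2$, and $\mathcal{C}$ as in Experiment~$y$. For each $i\geq3$, choose uniformly $p$ distinct values $v_i^1,\ldots,v_i^p$ and a $y$-set $Y_i$ avoiding them. Let $\bv^j=(v_1,v_2,v_3^j,\ldots,v_N^j)$. By $2$-privacy, $(Q_1,Q_2)$ has the same distribution under every $\bv^j$. Draw this pair once. For each $j$, draw the other queries from their conditional distribution under $\bv^j$ given $(Q_1,Q_2)$.

Each of the $p$ copies is distributed as Experiment~$y$. All copies use the same messages, so they share the answers $A_1$ and $A_2$. Let $O_j$ be the answers of the servers in $S\setminus\{1,2\}$ in copy~$j$, and let $O=(O_1,\ldots,O_p)$.

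Put $U_j=U(\bv^j,Y)$ and $U^*=\bigcup_jU_j$. The cells $X_\emptyset,X_1,X_2,X_{12}$ are common to all copies. Let $\Pi_j$ be the rest of $U_j$, which includes $\bv^j$. Every point of $\Pi_j$ has $u_i=v_i^j$ for some $i\geq3$, and no other point of $U^*$ does. Therefore the sets $\Pi_j$ are disjoint and, given the messages outside $U^*$, $O_j$ is a function of the messages in $\Pi_j$.

Let $\Lambda=X_{12}\cup\{\bv^1,\ldots,\bv^p\}$. By the independence of the messages and the chain rule,
\begin{align}
\sum_{j=1}^pI_{U^*}(W^{\bv^j};A_1,A_2,O_j)&\leq I_{U^*}(\Lambda;A_1,A_2,O)\nonumber\\
&\leq I_{U^*}(\Lambda;A_1,O)+I_{U^*}(\Lambda;A_2,O)+I_{U^*}(A_1;A_2\mid\Lambda,O).\label{eq:main}
\end{align}
The second step uses $I_{U^*}(\Lambda;A_2|A_1,O)\leq I_{U^*}(\Lambda,A_1;A_2|O)$. We now estimate each term.

2) \textbf{The left side of \eqref{eq:main}:} Fix $j$. For $i\geq3$, let $Y_i'=Y_i\cup\{v_i^{j'}:j'\neq j\}$. For $i=1,2$, obtain $Y_i'$ by adding to $Y_i$ a uniform set of $p-1$ new elements different from $v_i$. Copy~$j$ with the sets $Y'_i$ is distributed as Experiment~$y+p-1$. A point of $U_{j'}$, $j'\neq j$, can agree with $\bv^j$ only in coordinates $1$ and $2$, so $U^*\subseteq U(\bv^j,Y')$. By \eqref{eq:more}, the left side of \eqref{eq:main} has expectation at least $p\,\phi_S(y+p-1)$.

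3) \textbf{The first two terms on the right:} Expand $\Lambda$ in the order $\bv^1,\ldots,\bv^p,X_{12}$ and apply \eqref{eq:more}:
\begin{align}
I_{U^*}(\Lambda;A_1,O)&\leq\sum_{j}I_{U^*}\big(W^{\bv^j};A_1,O\mid(\Pi_{j'})_{j'\neq j}\big)+I_{U^*}(X_{12};A_1,O\mid\Pi_1,\ldots,\Pi_p)\nonumber\\
&=\sum_jI_{U_j}(W^{\bv^j};A_1,O_j)+h_1(X_{12}|X_1).
\end{align}
By \eqref{eq:single}, the expectation is at most $p\,\phi_{S\setminus\{2\}}(y)+d_1/(y+1)$. In the same way, the second term has expectation at most $p\,\phi_{S\setminus\{1\}}(y)+d_2/(y+1)$.

4) \textbf{The last term:} Mark the cells of copy~$j$ by a superscript $j$. Given $\Lambda$ and the messages outside $U^*$, the answer $A_1$ is a function of $X_1$ and $(X^j_{1\bar2})_j$. Likewise, $A_2$ is a function of $X_2$ and $(X^j_{2\bar1})_j$. Given the messages outside $U^*$, the variables $X_1$, $X_2$, $X_{12}$, $(\Pi_1,O_1),\ldots,(\Pi_p,O_p)$ are independent. Thus
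\begin{align}
\label{eq:last}
I_{U^*}(A_1;A_2\mid\Lambda,O)\leq\sum_jI_{U_j}(X^j_{1\bar2};X^j_{2\bar1}\mid W^{\bv^j},O_j).
\end{align}
Fix $j$ and omit the superscripts. For $m\geq3$, let $\Gamma_m=U_j\setminus(X_{1m}\cup X_m\cup\{\bv\})$. This set contains $X_{2\bar1}$ and every cell of $X_{1\bar2}$ other than $X_{1m}$. By the chain rule, term $j$ of \eqref{eq:last} is at most
\[
\sum_{m\geq3}I_{U_j}(X_{1m};\Gamma_m\mid W^{\bv},O_j).
\]
Among Servers $3,\ldots,N$, only Server~$m$ sees $X_{1m}$ or $X_m$. So every answer in $O_j$ other than $A_m$ is a function of $\Gamma_m$, $W^{\bv}$, and the messages outside $U_j$. If $m\notin S$, the summand is therefore at most $I_{U_j}(X_{1m};\Gamma_m|W^{\bv})=0$. If $m\in S$, it is at most
\[
I_{U_j}(X_{1m};\Gamma_m\mid W^{\bv},A_m)=I_{U_j}(X_{1m};X_{m\bar1}\mid W^{\bv},A_m).
\]
The equality holds because Server~$m$ does not see $\Gamma_m\setminus X_{m\bar1}$. The last expression has expectation $\sigma_{m1}(y)$.

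Taking expectations in \eqref{eq:main} and dividing by $p$ gives \eqref{eq:step}.
\end{IEEEproof}

We now complete the proof of the theorem. For $s\in[N-1]$, average \eqref{eq:sigma} over the $p$ integers $y$ with $(2s-1)p\leq y<2sp$. The terms $\gamma_{nm}$ are nonnegative and telescope. By \eqref{eq:single}, the average of $\sigma_{nm}(y)$ is at most $2^{N-2}d_n/p^2$. So this range contains an integer $y_s$ with
\begin{align}
\sum_{n}\sum_{m\neq n}\sigma_{nm}(y_s)\leq\frac{(N-1)2^{N-2}D}{p^2}.
\end{align}
Set $y_N=(2N-1)p\leq K-1$. Then $y_s\geq p$ and $y_s+p\leq y_{s+1}\leq K-1$ for all $s\in[N-1]$.

Let $\Phi_s=\max_{|S|=s}\phi_S(y_s)$ and $\epsilon=N2^{N-2}D/p^2$. Lemma~\ref{lem:single} gives $\Phi_1\leq\epsilon$. Lemma~\ref{lem:step} and the monotonicity of $\phi_S$ give $\Phi_{s+1}\leq2\Phi_s+\epsilon$. Consequently,
\begin{align}
L=\Phi_N\leq2^N\epsilon=\frac{N4^{N-1}D}{p^2}\leq\frac{4^{N+1}N^3}{K^2}\,D,
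\end{align}
and Theorem~\ref{thm:gen} follows.

\end{document}
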